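# Continuous Relaxation of M-convex Function Minimization —Oracle Lower Bound and Algorithms—

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moriguchi, Shioura, and Tsuchimura showed that an M-convex function in $n$ integer variables can be minimized in $O(n^2)$ greedy iterations once its continuous relaxation is solved. We determine the black-box cost of the relaxation itself up to a factor $O(\log n)$. Let $f$ be an M-convex function that is finite on a hyperplane and has a minimizer within $L_\infty$ distance $R$ of the origin. For $n\ge10$ and $R/\varepsilon\ge4n^5$, every randomized algorithm needs $\Omega(n\log(R/\varepsilon)/\log n)$ queries in the worst case to locate a minimizer within distance $\varepsilon$. This holds even if each query reveals $f$ on a whole ball of radius $\varepsilon$, and for integral $\varepsilon$ it holds for relaxations whose minimizer is already integral. Conversely, $O(n\log(nR/\varepsilon))$ subgradient queries suffice. For a separable, differentiable, strictly convex objective on a known base polytope, $O(\log n\cdot\log(nR/\varepsilon))$ gradient queries suffice.

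## 1 Introduction

M-convex functions form one of the two basic function classes of discrete convex analysis [9], and they can be minimized in polynomial time by scaling [12, 13]. Moriguchi, Shioura, and Tsuchimura [8] proposed instead to solve a continuous relaxation and then repair its solution. The attraction of this approach is that the relaxation can be handed to a method that uses derivatives. We ask how much any such method can achieve.

**M-convex Functions** Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\chi_i$ be the $i$-th unit vector. A convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* [10] if, for all $x,y\in\operatorname{dom}f$ and all $i$ with $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ such that

$$f(x)+f(y)\ge f(x-t(\chi_i-\chi_j))+f(y+t(\chi_i-\chi_j))\tag{1.1}$$

for all sufficiently small $t\ge0$. A function $g$ on $\mathbf Z^n$ is *M-convex* if it has the same exchange property with $t=1$. We write (MC) for the problem of minimizing such a function $g$. Two examples will be used.

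**Example 1.1 (Resource Allocation).** The indicator function of a base polytope is M-convex, and adding a separable convex function preserves M-convexity [9]. Separable convex resource allocation under a submodular constraint is therefore an M-convex minimization problem. □

**Example 1.2 (Network Flows).** Consider a directed graph whose node set contains $N$. Each arc has an interval of admissible flow values and a convex cost. The boundary $\partial\xi$ of a flow $\xi$ is outflow minus inflow. Let $f(x)$ be the minimum cost of a flow with boundary $x$ on $N$ and zero elsewhere. Assume that the minimum is attained whenever $\sum_i x(i)=0$. Then $f$ is M-convex [9, Section 2.2].

We recall the reason. The difference of two flows has a *conformal decomposition*: it is a positive combination of simple cycles and simple paths, without cancellation on any arc. The paths lead from nodes where the difference has positive boundary to nodes where it has negative boundary. Apply this to optimal flows for $x$ and $y$, and transfer $t$ units along a path starting at $i$ from the first flow to the second. This gives (1.1).

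If the costs are linear and the bounds are integral, then integral $x,y$ have integral optimal flows and we can take $t=1$. In that case the restriction $f_{\mathbf Z}$ of $f$ to $\mathbf Z^n$ is M-convex as well. □

**Continuous Relaxation** A relaxation of $g$ is a closed proper M-convex function $f$ with $f_{\mathbf Z}=g$. The approach of [8] rests on the following result.

**Theorem 1.3 ([8, Theorem 2.3]).** *Let $f$ be a relaxation of an M-convex function $g$ with nonempty domain. Every minimizer of $f$ is at $L_\infty$ distance less than $n-1$ from some minimizer of $g$.*

The bound $n-1$ is tight [8]. The resulting algorithm minimizes $f$, rounds the solution, and finishes with $O(n^3)$ evaluations of $g$. The efficiency of the first step is an assumption, (A1) in [8], and its cost enters [8, Theorem 3.3] as an unspecified term $T_1$. In the experiments of [8], this step is carried out by a quasi-Newton method.

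**Our Results** We give a lower bound for this first step when $f$ is a black box. Let $R$ bound the initial distance to a minimizer and let $\varepsilon$ be the required distance. For $n\ge10$ and $R/\varepsilon\ge4n^5$, we prove that

$$\Omega\!\left(\frac{n\log(R/\varepsilon)}{\log n}\right)$$

queries are necessary (Theorem 2.1). The bound allows randomization and derivatives of every order. For integral $\varepsilon$, the hard functions are relaxations of M-convex functions on $\mathbf Z^n$, and their real and integral minimizers coincide. Hence no improvement of the proximity theorem or of the rounding step can remove this cost (Corollary 2.2).

For functions finite on a hyperplane, we also show that $O(n\log(nR/\varepsilon))$ subgradient queries suffice (Theorem 3.2). A gap of $O(\log n)$ remains between the two bounds. For Example 1.1 with known constraints and differentiable, strictly convex terms, the dependence on $n$ is only polylogarithmic (Theorem 3.4). Thus resource allocation and general M-convex minimization share the proximity bound $n-1$, but the query complexities of their relaxations are far apart.

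The closest earlier results are the following.

- For general convex functions on a cube, the complexity of reaching objective error $\eta$ is $\Theta(n\log(1/\eta))$, by Nemirovski and Yudin [11]. Braun, Guzmán, and Pokutta [2] proved the lower bound for randomized algorithms and arbitrary local oracles. These constructions take pointwise maxima, an operation that does not preserve M-convexity. Corollary 2.3 recovers their bound within the M-convex class, up to the factor $\log n$, for $\eta\le(4n^5)^{-2}$.
- Hochbaum [6] showed that a logarithmic dependence on the amount of resource is unavoidable in separable resource allocation, in the comparison and algebraic tree models.
- Chakrabarty, Lee, Sidford, and Wong [3] proved an $\Omega(n)$ subgradient lower bound for the Lovász extension, which belongs to the conjugate class of L-convex functions. Conjugacy does not preserve the oracle, since a subgradient of $f^*$ at the origin is already a minimizer of $f$.

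We know of no earlier lower bound polynomial in $n$ for finite-valued M-convex functions with access to derivatives.

Section 2 states the lower bounds and Section 3 gives the algorithms. The longer proofs are collected in Section 4, and Section 5 discusses what remains open.

**Definitions and Notation** For $S\subseteq N$ we put $x(S)=\sum_{i\in S}x(i)$ and $\chi_S=\sum_{i\in S}\chi_i$, and we write $\mathbf 1=\chi_N$. Let

$$H=\{x\in\mathbf R^n\mid x(N)=0\},\qquad B(x,r)=\{y\in H\mid\|y-x\|_\infty\le r\}.$$

We denote by $\mathcal M(n,R)$ the class of M-convex functions $f$ with $\operatorname{dom}f=H$ that have a minimizer in $B(0,R)$.

A *subgradient query* at $x\in H$ returns an arbitrary subgradient of $f$ at $x$. A *local query of radius $r>0$* returns the entire restriction of $f$ to $B(x,r)$. It thus provides the value, the subdifferential, and all derivatives along $H$ that exist at $x$. Queries may be made anywhere in $H$, and computation between queries is free.

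## 2 Lower Bound Theorems

**Theorem 2.1.** *Let $n\ge10$, $\varepsilon>0$, and $R\ge4n^5\varepsilon$. Put*

$$m=\left\lfloor\frac{\log(R/\varepsilon)}{\log(4n^5)}\right\rfloor .$$

*There is a probability distribution on finitely many polyhedral functions $f\in\mathcal M(n,R)$, each with a unique minimizer $x_*$, that has the following properties.*

(i) *Every randomized algorithm making at most $nm/16$ local queries of radius $\varepsilon$ outputs a point of $B(x_*,\varepsilon)$ with probability at most $2^{2-\lfloor n/2\rfloor}$.*

(ii) *We have $\|x_*\|_\infty\le R/2$ and $f(x)-f(x_*)\ge\|x-x_*\|_\infty$ for all $x\in H$. Moreover, $f$ is $(R/\varepsilon)$-Lipschitz on $H$ in the $L_\infty$ norm.*

(iii) *If $\varepsilon$ is an integer, then $f_{\mathbf Z}$ is M-convex and $x_*$ is integral.*

*Proof.* See Sections 4.1–4.3. □

In the next three corollaries, $n\ge10$ and the algorithm must succeed with probability at least $1/2$ on every instance. The bounds refer to its worst-case number of queries.

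**Corollary 2.2.** *Let $L\ge4n^6$. Solving* (MC) *for functions $g$ given through a relaxation $f\in\mathcal M(n,L)$ requires $\Omega(n\log L/\log n)$ local queries of radius $n$.*

*Proof.* Apply Theorem 2.1 with $\varepsilon=n$ and $R=L$. By (iii), $x_*$ is the unique minimizer of the M-convex function $g=f_{\mathbf Z}$. □

An evaluation of $g$ is a special case of a local query, so this corollary covers every way of mixing discrete and continuous steps. The instances also satisfy assumption (A2) of [8], which requires $\operatorname{dom}f$ to be the convex closure of $\operatorname{dom}g$.

**Corollary 2.3.** *Let $0<\eta\le(4n^5)^{-2}$. For functions $f\in\mathcal M(n,1)$ that are $1$-Lipschitz in the $L_\infty$ norm, finding $x$ with $f(x)\le\min f+\eta$ requires $\Omega(n\log(1/\eta)/\log n)$ local queries of radius $\sqrt\eta$.*

*Proof.* Take $R=1$ and $\varepsilon=\sqrt\eta$, and multiply the functions of Theorem 2.1 by $\varepsilon$. By (ii), they become $1$-Lipschitz, and objective error at most $\eta$ implies distance at most $\varepsilon$ from $x_*$. □

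Nondifferentiability is not the source of the difficulty. We remove it by local smoothing, as in Guzmán and Nemirovski [5].

**Corollary 2.4.** *Let $R\ge4n^5\varepsilon$. Consider functions in $\mathcal M(n,R)$ that are strongly convex and have a Lipschitz gradient on $H$, with no bound imposed on the condition number. Locating the minimizer within distance $\varepsilon/2$ requires $\Omega(n\log(R/\varepsilon)/\log n)$ local queries of radius $\varepsilon/2$.*

*Proof.* For $f$ as in Theorem 2.1, put

$$\tilde f(x)=\min_{v\in H}\Big\{f(x-v)+\frac{\|v\|_2^2}{2\sigma}\Big\}+\mu\|x\|_2^2 .$$

The function $f$ is constructed as in Example 1.2. Its Moreau envelope, the first term, is obtained by joining every node of $N$ to one new node by an arc of quadratic cost. Hence $\tilde f$ is M-convex. It is also strongly convex with a Lipschitz gradient.

By (ii), the minimizing $v$ satisfies $\|v\|_2\le2\sigma R/\varepsilon$. For small $\sigma$, therefore, $f$ on $B(x,\varepsilon)$ determines $\tilde f$ on $B(x,\varepsilon/2)$. The envelope has the unique minimizer $x_*$, so for small $\mu$ the minimizer of $\tilde f$ lies in $B(x_*,\varepsilon/2)$. Since the family is finite, $\sigma$ and $\mu$ can be chosen independently of $f$. Now apply (i). □

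**Example 2.5.** The starting point of the construction is a directed cycle on $N$ with unit costs and a hidden lower bound $a(k)$ on the arc leaving node $k$. With $Y_k=x(\{1,\dots,k\})$, the function of Example 1.2 is

$$f(x)=\sum_kY_k+n\max_k\,(a(k)-Y_k).$$

Up to a linear term, this is the classical maximum function of nonsmooth lower bounds [11], written in partial sums. A query at which one term is clearly the largest reveals only one of the numbers $a(k)$.

However, $n$ queries recover a bounded vector $a$ exactly, whatever the accuracy required. To obtain a bound that grows with $\log(R/\varepsilon)$, we stack modified cycles at decreasing scales. The main task is to keep each layer invisible until the preceding layer has been learned, although the flow passes through all layers at once. □

## 3 Algorithms Based on Subgradients

### 3.1 Cuts from a Subgradient

A subgradient of an M-convex function provides a whole chain of valid inequalities. The following lemma is a finite-dimensional form of complete accretivity in the sense of Bénilan and Crandall [1].

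**Lemma 3.1.** *Let $f$ be closed proper M-convex, and let $p$ and $q$ be subgradients of $f$ at $x$ and $y$, respectively. For every $\theta\in\mathbf R$, the set $S=\{i\mid p(i)-q(i)>\theta\}$ satisfies $x(S)\ge y(S)$.*

*Proof.* See Section 4.4. □

### 3.2 General M-convex Functions

The center-of-gravity method (see [11]) controls the objective error, but not the distance to a minimizer. We obtain a bound on the distance by replacing each subgradient with its vector of ranks. Let $0<\varepsilon\le R$, $\kappa=8n^3R/\varepsilon$, and $T=\lceil6n\ln\kappa\rceil$.

**Rank Cut Algorithm:**

**Step 0:** Put $P_0:=B(0,R)$ and $t:=1$.

**Step 1:** Query a subgradient $p_t$ at the centroid $x_t$ of $P_{t-1}$.

**Step 2:** Sort $N$ by decreasing $p_t(i)$, breaking ties by increasing $i$. For $1\le k<n$, let $S_{t,k}$ consist of the first $k$ elements. Put $w_t:=\sum_k\chi_{S_{t,k}}$ and $P_t:=\{z\in P_{t-1}\mid\langle w_t,z-x_t\rangle\le0\}$.

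**Step 3:** If $t<T$, increase $t$ by one and go to Step 1. Otherwise output any point of

$$Z=\{z\in B(0,R)\mid z(S_{t,k})\le x_t(S_{t,k})\text{ for all }t,k\}.$$

**Theorem 3.2.** *For $f\in\mathcal M(n,R)$ and $0<\varepsilon\le R$, the rank cut algorithm makes $O(n\log(nR/\varepsilon))$ subgradient queries and outputs a point within $L_\infty$ distance $\varepsilon$ of a minimizer of $f$.*

*Proof.* We first show that $Z$ contains a minimizer. Let $q=(1,2,\dots,n)$, and let $y_\eta$ minimize $f-\eta\langle q,\cdot\rangle$ over $B(0,R)$. For small $\eta>0$, every $S_{t,k}$ is an upper level set of $p_t-\eta q$. Lemma 3.1, applied to the restriction of $f$ to $B(0,R)$, gives $y_\eta\in Z$. Any limit point of $y_\eta$ as $\eta\downarrow0$ is a minimizer of $f$ in $Z$.

Put $\delta=n^2R/\kappa^2$. We claim that every $z\in Z$ is within distance $\delta$ of some $x_t$. Suppose that $z$ is not. For each $t$, the numbers $(x_t-z)(S_{t,k})$ are nonnegative. After a zero is added at both ends of this sequence, its consecutive differences are the components of $x_t-z$. Hence $\langle w_t,x_t-z\rangle>\delta$.

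Since $\langle w_t,v-z\rangle\le n^2R$ for all $v\in B(0,R)$, it follows that

$$z+\kappa^{-2}(B(0,R)-z)\subseteq P_T .$$

The ratio of the $(n-1)$-dimensional volumes of $P_T$ and $P_0$ is therefore at least $\kappa^{-2(n-1)}$. By Grünbaum's theorem [4], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. The ratio is thus at most $e^{-T/3}\le\kappa^{-2n}$, a contradiction.

The convex set $Z$ is covered by $T$ balls of radius $\delta$, so its diameter is at most $2T\delta$. As $T\le4n\kappa$, this is at most $\varepsilon$. □

**Corollary 3.3.** *If $g$ has a relaxation $f\in\mathcal M(n,L)$ with $L\ge1$, then* (MC) *can be solved with $O(n\log(nL))$ subgradient queries to $f$ and $O(n^3)$ evaluations of $g$.*

*Proof.* Run the algorithm with $\varepsilon=1$. Round its output to $y\in H\cap\mathbf Z^n$, changing each component by at most one. By Theorem 1.3, a minimizer of $g$ lies within distance $n+1$ of $y$. Given a distance bound $D$, the greedy algorithm terminates in $O(nD)$ iterations of $O(n)$ evaluations each ([12]; see [8, Theorem 3.2]). □

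### 3.3 Separable Objective Functions

Let $P\subseteq[-R,R]^n$ be a known base polytope. We minimize $\sum_if_i(x(i))$ over $P$, where each $f_i:\mathbf R\to\mathbf R$ is differentiable and strictly convex. Here a gradient query returns $(f_i'(x(i)))_{i\in N}$ at any $x\in\mathbf R^n$. The method below is a variant of proximity scaling [6] with a geometric grid.

**Theorem 3.4.** *In this setting, for $0<\varepsilon\le R$, the minimizer $x_*$ can be located within distance $\varepsilon$ by $O(\log n\cdot\log(nR/\varepsilon))$ gradient queries.*

*Proof.* Suppose that we know $x$ and $D$ with $\|x-x_*\|_1\le D$. Initially $x=0$ and $D=nR$. It suffices to halve $D$ with $O(\log n)$ queries.

Put $t_j=(D/n)((9/8)^j-1)$, and query $x\pm t_j\mathbf 1$ for $0\le j\le\lceil\log_{9/8}(n+1)\rceil$. Let $\psi_i'$ be the piecewise linear interpolation of the observed values of $f_i'$, extended with slope one. Let $\tilde x$ minimize $\sum_i\psi_i(\cdot)$ over $P$.

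There is a number $w(i)$ in the same grid interval as $x_*(i)$ with $\psi_i'(w(i))=f_i'(x_*(i))$. This interval has length at most $(|x_*(i)-x(i)|+D/n)/8$, so $\|w-x_*\|_1\le D/4$. Put

$$S=\{i\mid\tilde x(i)>w(i)\}=\{i\mid\psi_i'(\tilde x(i))>f_i'(x_*(i))\}.$$

The negative gradients of the two objectives, at $x_*$ and $\tilde x$ respectively, are subgradients of the indicator function of $P$. Lemma 3.1 gives $\tilde x(S)\le x_*(S)$, and hence

$$\sum_{i\in S}|\tilde x(i)-w(i)|\le\sum_{i\in S}|x_*(i)-w(i)|.$$

The symmetric argument applies to $\{i\mid\tilde x(i)<w(i)\}$. Thus $\|\tilde x-w\|_1\le D/4$ and $\|\tilde x-x_*\|_1\le D/2$. □

## 4 Proofs

We prove Theorem 2.1 for $\varepsilon=1$. The general case follows by passing to $\varepsilon f(x/\varepsilon)$, which multiplies all flow bounds by $\varepsilon$.

### 4.1 Construction and Proof of Theorem 2.1 (ii), (iii)

Put $h=\lfloor n/2\rfloor$, $d=h-1$, and $M=4n^5$, so that $M^m\le R$. For $s=1,\dots,m$, define

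$$u_s=4nM^{m-s},\qquad\gamma_s=n^3u_s,\qquad\beta_s=2n^4u_s,\qquad\lambda_s=(2n)^{m-s}.$$

The hidden data are vectors $\alpha_1,\dots,\alpha_m\in\{1,\dots,d^3\}^d$. Their components, called *digits*, are independent and uniformly distributed.

Let $A_s=\{1,\dots,h\}$ for odd $s$ and $A_s=\{h+1,\dots,2h\}$ for even $s$. When $s$ is fixed, we write $v_1<\dots<v_h$ for the elements of $A_s$. *Layer $s$* is the directed graph on $N$ with two kinds of arcs:

- *path arcs* $e_k=(v_k,v_{k+1})$ for $k=1,\dots,d$, with lower bound $u_s\alpha_s(k)$;
- *return arcs* $(v_h,b)$ and $(b,v_1)$ for each $b\notin A_s$, with lower bound $0$.

There are no upper bounds. We denote the vector of lower bounds by $\ell_s$. The cost $c(i,j)$ of an arc is the integer in $\{1,\dots,n-1\}$ congruent to $j-i$ modulo $n$. Every node lies on a directed cycle of cost $n$ through $v_1$. Hence every ordered pair of nodes is joined by a directed path of cost less than $2n$.

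The flow passed from one layer to the next is restricted to

$$Q_s=\{z\in H\mid|z(i)|\le\gamma_s\ (i\in A_s),\ |z(i)|\le\beta_s\ (i\notin A_s)\}\qquad(2\le s\le m),$$

and we put $Q_{m+1}=\{0\}$. Since $n\beta_{s+1}=u_s/2$ for $s<m$, we have

$$\|z\|_1\le u_s/2\qquad(z\in Q_{s+1},\ 1\le s\le m).\tag{4.1}$$

For $x\in H$, consider the problem

$$\mathrm P_s(x):\qquad\text{Minimize }\langle c,\xi\rangle\quad\text{subject to}\quad\partial\xi+z=x,\quad\xi\ge\ell_s,\quad z\in Q_{s+1}.$$

It has an optimal solution, because the layer is strongly connected and its costs are positive. Denote the optimal value by $\varphi_s(x)$. Starting with $F_{m+1}(0)=0$, define

$$F_s(x)=\min\{\lambda_s\langle c,\xi\rangle+F_{s+1}(z)\mid(\xi,z)\text{ is feasible for }\mathrm P_s(x)\}.$$

The hard function is $f=F_1$, extended by $+\infty$ outside $H$.

This is a function of the type in Example 1.2. To see it, take the layers on disjoint copies of $N$, and join corresponding nodes of consecutive layers by zero-cost arcs carrying $z(i)$. All costs are linear and all bounds are integral. Hence $f$ is polyhedral, and both $f$ and $f_{\mathbf Z}$ are M-convex.

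Routing $x'-x$ along directed paths in layer $s$, and then exchanging the roles of $x$ and $x'$, gives

$$|F_s(x')-F_s(x)|\le n\lambda_s\|x'-x\|_1.\tag{4.2}$$

The Lipschitz constant of $f$ in the $L_\infty$ norm is thus at most $n^2\lambda_1\le M^m\le R$.

Put $z_s^*=\sum_{t\ge s}\partial\ell_t$ and $x_*=z_1^*$. These vectors are integral, and

$$\|z_s^*\|_\infty\le d^3\sum_{t\ge s}u_t\le2d^3u_s\le\gamma_s/4 .$$

It follows that $z_s^*\in Q_s$ for $s\ge2$, and that $\|x_*\|_\infty\le n^4M^{m-1}\le R/2$. In particular, the flows $\xi_s=\ell_s$ are feasible for $x_*$.

Any flows $\xi_1,\dots,\xi_m$ feasible for $x$ satisfy $x=\sum_s\partial\xi_s$. Their cost exceeds $\sum_s\lambda_s\langle c,\ell_s\rangle$ by at least

$$\sum_s\|\xi_s-\ell_s\|_1\ge\|x-x_*\|_\infty .$$

Thus $x_*$ is the unique minimizer, and (ii) and (iii) hold.

### 4.2 Properties of the Layers

We first show that the input to layer $s+1$ can be computed without looking at the deeper layers. This is the purpose of the congruence condition on the costs.

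**Lemma 4.1.** *All optimal solutions of $\mathrm P_s(x)$ have the same vector $z$, which we denote by $\pi_s(x)$. For all $x,x'\in H$,*

$$F_s(x)=\lambda_s\varphi_s(x)+F_{s+1}(\pi_s(x)),\tag{4.3}$$

$$\|\pi_s(x)-\pi_s(x')\|_1\le\|x-x'\|_1.\tag{4.4}$$

*Proof.* The case $s=m$ is immediate, so let $s<m$. Add a node $\omega$ to the layer, and regard $z(i)$ as the flow on a zero-cost arc $(i,\omega)$. A simple cycle through $\omega$ consists of two such arcs and a path from some $i\in N$ to some $j\ne i$. Counting backward arcs with a negative sign, its cost is congruent to $j-i$ modulo $n$. Hence *every simple cycle through $\omega$ has a nonzero integral cost.*

Let $(\xi^\circ,z^\circ)$ be optimal and $(\xi,z)$ feasible for $\mathrm P_s(x)$. Decompose $(\xi,z)-(\xi^\circ,z^\circ)$ conformally into cycles. Each cycle has nonnegative cost by optimality. The cycles through $\omega$ therefore have cost at least one, and their total weight is $\|z-z^\circ\|_1/2$. Consequently,

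$$\langle c,\xi\rangle\ge\varphi_s(x)+\tfrac12\|z-z^\circ\|_1 .$$

This proves that $z^\circ$ is unique. Together with (4.2) for $F_{s+1}$ and the identity $\lambda_s/2=n\lambda_{s+1}$, it also proves (4.3).

Next, decompose the difference of optimal solutions for $x$ and $x'$ conformally. Each cycle in this decomposition can be added to one solution and subtracted from the other, so it has cost zero and avoids $\omega$. The paths have total weight $\|x-x'\|_1/2$, and each uses at most two arcs at $\omega$. This gives (4.4). □

For $2\le s\le m$, call $x\in Q_s$ *saturated* if $|x(b)|=\beta_s$ for some $b\notin A_s$. The next lemma shows that a single slack path arc hides all deeper layers. This is the purpose of alternating the sets $A_s$.

**Lemma 4.2.**
(i) *Let $s<m$. If an optimal solution of $\mathrm P_s(x)$ has $\xi(e_k)>\ell_s(e_k)$ for some $k$, then $\pi_s(x)\in Q_{s+1}$ is saturated.*

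(ii) *If $x\in Q_s$ is saturated, then $F_s(x)$ does not depend on the digits.*

*Proof.* (i) The nodes $v_k$ and $v_{k+1}$ lie outside $A_{s+1}$. Suppose that $z(v_k)<\beta_{s+1}$ and $z(v_{k+1})>-\beta_{s+1}$. Then we can decrease $\xi(e_k)$, increase $z(v_k)$, and decrease $z(v_{k+1})$ by the same small amount. This reduces the cost, a contradiction.

(ii) Let $b\notin A_s$ satisfy $|x(b)|=\beta_s$. Suppose that $(\xi,z)$ satisfies all constraints of $\mathrm P_s(x)$ except possibly the lower bounds on the path arcs. With $w=x-z$, flow conservation gives

$$\xi(e_k)=\sum_{b'\notin A_s}\xi(b',v_1)+w(\{v_1,\dots,v_k\})=\sum_{b'\notin A_s}\xi(v_h,b')-w(\{v_{k+1},\dots,v_h\}).$$

Conservation at $b$ gives $\xi(b,v_1)\ge w(b)$ and $\xi(v_h,b)\ge-w(b)$. Use the first expression for $\xi(e_k)$ if $x(b)>0$, and the second if $x(b)<0$. By (4.1), we obtain in either case

$$\xi(e_k)\ge\beta_s-h\gamma_s-\|z\|_1\ge(n^4-\tfrac12)u_s>d^3u_s .$$

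Thus all lower bounds on the path arcs hold automatically and strictly, whatever the digits are. Hence $\varphi_s(x)$ and $\pi_s(x)$ do not depend on the digits. If $s<m$, then $\pi_s(x)$ is saturated by (i). The assertion follows from (4.3) by downward induction on $s$. □

It remains to identify the digits of a layer that matter near a given input. For $\alpha\in\mathbf Z^d$ and $y\in\mathbf R^d$, put

$$K(\alpha,y)=\Big\{k\ \Big|\ \alpha(k)-y(k)>\max_j\,(\alpha(j)-y(j))-1\Big\}.$$

For $x\in H$, let $Y_s(x)\in\mathbf R^d$ be the vector with $k$-th component $x(\{v_1,\dots,v_k\})/u_s$.

**Lemma 4.3.** *Let $x,x'\in H$ satisfy $\|x'-x\|_1\le n$, and put $K=K(\alpha_s,Y_s(x))$. Suppose that $\partial\xi+z=x'$, that $z\in Q_{s+1}$, and that $\xi(e_j)\ge\ell_s(e_j)$ for all $j\in K$. Then $\xi(e_k)>\ell_s(e_k)$ for all $k\notin K$.*

*Proof.* Put $y=Y_s(x)$, and let $j$ maximize $\alpha_s(j)-y(j)$. Then $j\in K$. For $k\notin K$, the difference $\xi(e_k)-\xi(e_j)$ is, up to sign, the sum of $x'-z$ over the nodes between the two arcs. By (4.1) and $n\le u_s/4$,

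$$\xi(e_k)-\xi(e_j)\ge u_s(y(k)-y(j))-n-\frac{u_s}2>u_s(y(k)-y(j)-1)\ge u_s(\alpha_s(k)-\alpha_s(j)).$$

Adding $\xi(e_j)\ge u_s\alpha_s(j)$ completes the proof. □

### 4.3 Proof of Theorem 2.1 (i)

A single layer leads to the following game. A vector $\alpha$ is drawn uniformly from $\{1,\dots,d^3\}^d$. In each round, a player chooses $y\in\mathbf R^d$ and is told the pairs $(k,\alpha(k))$ for $k\in K(\alpha,y)$.

**Lemma 4.4.** *For every deterministic strategy, the probability that all digits are disclosed within $r=\lfloor d/2\rfloor$ rounds is at most $2^{-d}$.*

*Proof.* We may assume that exactly $r$ rounds are played. For each $\alpha$ whose digits are all disclosed, record the following:

- for each round, an index $j$ maximizing $\alpha(j)-y(j)$, together with $\alpha(j)$;
- for each index $k$, the round in which $\alpha(k)$ is first disclosed.

The record allows us to replay the game. Suppose that the earlier answers have been reconstructed. The strategy gives the next vector $y$, and the record gives $\mu=\max_j(\alpha(j)-y(j))$. A newly disclosed digit $\alpha(k)$ is the unique integer in $(y(k)+\mu-1,\ y(k)+\mu]$. For a digit disclosed earlier, membership in $K(\alpha,y)$ can be checked directly. This reconstructs the next answer.

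Hence the record determines $\alpha$. The number of records is at most

$$(d^4)^r\,r^d\le d^{2d}(d/2)^d=2^{-d}(d^3)^d.\qquad\square$$

We now introduce a *disclosing oracle*. Given a query $x$, it puts $x_1=x$ and processes the layers in order. At layer $s$, it discloses the pairs $(k,\alpha_s(k))$ for $k\in K(\alpha_s,Y_s(x_s))$. The layer is *complete* if all its digits have been disclosed, by this query or by earlier ones. If layer $s$ is complete and $s<m$, the oracle continues with $x_{s+1}=\pi_s(x_s)$. Otherwise it stops.

**Claim 1:** After the query $x$, the answers given so far determine $f$ on $B(x,1)$.

[Proof of Claim 1] This is clear if all layers are complete. Otherwise the oracle stops at an incomplete layer $s$, and all digits of the earlier layers are known.

Let $x'\in B(x,1)$, and define $x'_1=x'$ and $x'_{t+1}=\pi_t(x'_t)$. By (4.3),

$$f(x')=\sum_{t<s}\lambda_t\varphi_t(x'_t)+\lambda_s\varphi_s(x'_s)+F_{s+1}(x'_{s+1}).$$

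The first sum and the vector $x'_s$ are known. By (4.4), we have $\|x'_s-x_s\|_1\le n$. Lemma 4.3 shows that the pairs just disclosed determine the feasible set of $\mathrm P_s(x'_s)$. They therefore determine $\varphi_s(x'_s)$ and $x'_{s+1}$.

If $s=m$, the last term is zero. Let $s<m$. Since layer $s$ is incomplete, some index lies outside $K(\alpha_s,Y_s(x_s))$, and its arc is slack by Lemma 4.3. By Lemma 4.2, the vector $x'_{s+1}$ is saturated, and the last term is determined by $x'_{s+1}$ alone. [End of Claim 1]

**Claim 2:** After a query $x\in B(x_*,1)$, all layers are complete.

[Proof of Claim 2] The pair $(\ell_s,z^*_{s+1})$ is feasible for $\mathrm P_s(z_s^*)$. It is optimal because the costs are positive, so $\pi_s(z_s^*)=z_{s+1}^*$. Whenever the oracle reaches layer $s$, (4.4) therefore gives $\|z_s^*-x_s\|_1\le n$.

The flow $\ell_s$ has no slack arc. Lemma 4.3 with $x'=z_s^*$ implies that $K(\alpha_s,Y_s(x_s))$ contains every index. Thus layer $s$ is complete, and the claim follows by induction on $s$. [End of Claim 2]

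Consider an algorithm making at most $T\le nm/16$ local queries, and fix its random choices. By Claim 1, it can be run with the disclosing oracle. We append its output, which we may assume lies in $H$, as one more query.

Put $\tau_0=1$. Let $\tau_s$ be the index of the query that completes layer $s$, if there is one. Call layer $s$ *fast* if it is completed and $\tau_s-\tau_{s-1}<r$.

Fix $\alpha_1,\dots,\alpha_{s-1}$. The run is then determined until the oracle first reaches layer $s$. From that moment until layer $s$ is complete, the only new information consists of the answers at layer $s$. The vectors $Y_s(x_s)$ therefore follow a deterministic strategy in the game for $\alpha_s$. Since the layer receives the queries $\tau_{s-1},\dots,\tau_s$, Lemma 4.4 shows that it is fast with probability at most $2^{-d}$. By Markov's inequality,

$$\Pr[\text{at least }m/2\text{ layers are fast}]\le2^{1-d}.\tag{4.5}$$

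Suppose that the algorithm succeeds. By Claim 2, all layers are completed and

$$\sum_{s=1}^m(\tau_s-\tau_{s-1})=\tau_m-1\le T .$$

For $n\ge10$ we have $r=\lfloor(n-2)/4\rfloor\ge n/8$, so $T\le mr/2$. Every layer that is not fast contributes at least $r$ to the sum. Hence at least $m/2$ layers are fast. By (4.5), the success probability is at most $2^{1-d}=2^{2-\lfloor n/2\rfloor}$. Averaging over the random choices of the algorithm proves (i).

### 4.4 Proof of Lemma 3.1

Restrict $f$ to a bounded box containing $x$ and $y$. This preserves (1.1), and $p$ and $q$ remain subgradients. The conjugate $f^*$ is now finite everywhere. By the conjugacy theorem of Murota and Shioura [10], the conjugate of a closed proper M-convex function is L-convex. That is, $f^*$ is submodular, and $f^*(v+t\mathbf 1)=f^*(v)+t\rho$ for a constant $\rho$.

Let $X\subseteq Y\subseteq N$ and $a,b\ge0$. Apply submodularity to $v$ and $v+a\chi_X-b\chi_{N\setminus Y}$, and translate one argument on each side by $b\mathbf 1$. This yields

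$$f^*(v+a\chi_X+b\chi_Y)+f^*(v)\ge f^*(v+a\chi_X)+f^*(v+b\chi_Y).\tag{4.6}$$

Since $x(N)=y(N)$, we may assume $\emptyset\ne S\ne N$. Write $p-q=t\mathbf 1+\sum_Xa_X\chi_X$, where $X$ ranges over the chain of nonempty proper upper level sets of $p-q$ and every $a_X$ is positive. The set $S$ belongs to this chain. By (4.6), the increment of $f^*$ along $a_S\chi_S$ does not decrease as the other terms are added to $q$ one at a time.

The vectors $x$ and $y$ are subgradients of $f^*$ at $p$ and $q$, respectively. Therefore

$$a_S\,x(S)\ge f^*(p)-f^*(p-a_S\chi_S)\ge f^*(q+a_S\chi_S)-f^*(q)\ge a_S\,y(S),$$

which proves the lemma.

## 5 Concluding Remarks

**Remark 5.1.** We have not closed the factor $\log n$ between Theorems 2.1 and 3.2. In the construction, each layer forces $\Omega(n)$ queries and uses up a factor $4n^5$ in scale. Removing the gap from above would require an algorithm that reduces the distance to a minimizer by a factor $n$ with $O(n)$ queries on average. We do not know whether one exists. □

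**Remark 5.2.** The lower bound concerns black-box access. When the network of Section 4.1 is given explicitly, its minimizer can be read off from the lower bounds. The bound also does not conflict with the experiments of [8], whose quadratic test functions are determined by one local query. Conversely, Theorems 3.2 and 3.4 bound the number of queries only, and we make no claim about their running times. □

**Remark 5.3.** The implementation in [8] approximates each gradient with about $n$ function values. Theorem 2.1 applies to algorithms that see only function values, but it does not gain this extra factor $n$. For general Lipschitz convex functions, Kerger [7] recently proved a nearly quadratic lower bound for deterministic algorithms using exact values. We leave open whether such a bound holds for M-convex functions that are finite on $H$. □

## References

[1] Ph. Bénilan and M. G. Crandall, Completely accretive operators, in: Semigroup Theory and Evolution Equations, Marcel Dekker, New York, 1991, pp. 41–75.

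[2] G. Braun, C. Guzmán, and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

[3] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C.-W. Wong, Subquadratic submodular function minimization, in: Proc. 49th ACM Symposium on Theory of Computing, 2017, pp. 1220–1231.

[4] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math., 10 (1960), pp. 1257–1261.

[5] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity, 31 (2015), pp. 1–14.

[6] D. S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res., 19 (1994), pp. 390–409.

[7] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.

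[8] S. Moriguchi, A. Shioura, and N. Tsuchimura, M-convex function minimization by continuous relaxation approach: proximity theorem and algorithm, METR 2008-38, University of Tokyo, 2008. Journal version: SIAM J. Optim., 21 (2011), pp. 633–668. Statement numbers refer to the report.

[9] K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.

[10] K. Murota and A. Shioura, Conjugacy relationship between M-convex and L-convex functions in continuous variables, Math. Program., 101 (2004), pp. 415–433.

[11] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] A. Shioura, Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem, Discrete Appl. Math., 134 (2004), pp. 303–316.

[13] A. Tamura, Coordinatewise domain scaling algorithm for M-convex function minimization, Math. Program., 102 (2005), pp. 339–354.
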